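# A Square-Root Law for Sequential Coreset Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential coreset method alternates between a pass over the whole dataset and a phase of optimization on a small subset. The basic question about such methods is how many passes a coreset of size $s$ can save. We show that the saving is a factor of $\sqrt s$, and no more. For non-convex $L$-smooth losses with initial gap $\Delta$, finding an $\epsilon$-stationary point takes $\Theta\big(1+L\Delta/(\epsilon^2\sqrt s)\big)$ rounds. The same law holds for smooth convex, strongly convex and Lipschitz convex losses, up to an additive $O(\log s)$. Our lower bounds involve no oracle. The coresets may be chosen with complete knowledge of the data, each loss may be inspected in its entirety, computation is free, and the memory may be exponential in the dimension. The case $s=1$ shows that gradient descent and its accelerated version use an optimal number of communication rounds among all two-machine protocols. To our knowledge, this was previously known only for restricted classes of algorithms.

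## 1 Introduction

Many training sets are too large to be read at every iteration of an algorithm. A *coreset* is a small weighted subset of the data that stands in for the whole [8]. We study coresets for *Empirical Risk Minimization (ERM)*. There are $n$ data items, item $i$ defines a non-negative loss $f_i$ on $\mathbb R^d$, and the objective is

$$F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta).$$

Small coresets that are accurate for all $\beta$ exist only for special losses. Huang, Huang, Liu, Freris and Ding [10] therefore proposed *sequential coresets*. Their method reads the data at the current hypothesis (the *anchor*) and builds a coreset that is accurate in a ball around it. A *host* algorithm then runs on this coreset until it leaves the ball. Their analysis bounds the size of one local coreset by a quantity that grows with $d$. It does not bound the number of anchors, although every anchor costs a pass over the data. This leaves the following question.

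*With coresets of size $s$, how many passes are needed, if we use the best selection rule and the best host algorithm?*

The standard lower bounds in optimization cannot answer it. They concern algorithms that learn a loss through values, derivatives or proximal steps at query points. A host algorithm owns the selected items and can do anything with them, such as minimizing their sum globally. A pass can compute arbitrary sketches. Moreover, each of the usual hard instances is described by polynomially many hidden vectors, so one pass that stores these vectors solves it.

### 1.1 Our Contributions

We answer the question for four standard problem classes, which are defined in Section 2. In each row of the table, $\Omega(T/\sqrt s)$ rounds are necessary in high dimension (Theorems 1 and 2). The last column gives a number of rounds that suffices in every dimension (Theorem 3).

| Losses | Goal | $T$ | Sufficient rounds |
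|---|---|---|---|
| (P1) smooth | $\lVert\nabla F\rVert\le\epsilon$ | $L\Delta/\epsilon^2$ | $O(1+T/\sqrt s)$ |
| (P2) smooth, convex | $F-\min F\le\epsilon$ | $\sqrt{LR^2/\epsilon}$ | $O(\log (2s)+T/\sqrt s)$ |
| (P3) smooth, convex, $F$ strongly convex | $F-\min F\le\epsilon$ | $\sqrt{L/\mu}\,\ln(\Delta/\epsilon)$ | $O(T/\sqrt s)$ |
| (P4) Lipschitz, convex | $F-\min F\le\epsilon$ | $MR/\epsilon$ | $O(\log (2s)+T/\sqrt s)$ |

The upper bounds come from known variance-reduced methods with shortened epochs. Our main contribution is the lower bounds, which have three consequences.

- Uniform sampling, corrected by the full gradient at the anchor, is optimal in the worst case. Even a selection rule that knows the solution cannot improve the leading term by more than a constant factor.
- Two machines need $\Omega(T)$ rounds of communication, whatever they compute locally. This holds even if each message has $2^{\Omega(d)}$ bits, where the implied constant depends on the other parameters.
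- The $\Omega(\sqrt n\,T)$ lower bounds for finite sums remain true when each access reveals an entire loss function, provided the memory is bounded in the same way.

The main idea is to hide a path in an exponentially large tree. In the non-convex construction, the next step from each node is secret-shared among the data items, so that no coreset can determine it. The shares serve two further purposes. Their average is a gradient of norm about $1/\sqrt s$ that points to the next node. They also let at least half of the items recognize any node off the path, and this removes all spurious stationary points.

### 1.2 Related Works

**Coresets.** Besides [10], local importance sampling appears in [17], and repeated selection by gradient matching appears in [12]. We know of no earlier lower bound that covers all selection rules and all hosts.

**Oracle complexity.** Woodworth and Srebro [23] proved the $\Omega(\sqrt n\,T)$ bounds for convex finite sums with gradient and proximal oracles. Carmon et al. [6] proved $\Omega(L\Delta/\epsilon^2)$ for one non-convex function. Peng, Tang and Jia [16] recently obtained $\Omega(\sqrt n\,L\Delta/\epsilon^2)$ for individually smooth losses, and Wu et al. [24] treated higher-order oracles. We borrow the gated chain from [6], the spreading of a hidden direction over all items from [16], and the use of a small slack from [23]. Access to an entire loss is called a global oracle in [9].

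**Communication complexity.** The closest earlier work is by Arjevani and Shamir [2]. They proved the convex round bounds for $s=1$ by splitting Nesterov's chain [13] between two machines, and our convex construction builds on this idea. Their multi-round bounds assume that the iterates stay in a prescribed linear span. Their bound without this assumption covers one round. The non-convex round bounds of [15] make a similar structural assumption. Unconditional results are known for the total number of bits [19, 20], for exact linear programming [3], and for local search and potential games [4, 5]. They do not give the dependence of the number of rounds on $T$. Our proofs use Shamir's secret sharing [18] and pointer jumping [14], in the multiparty form of Viola and Wigderson [21].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. All norms are Euclidean.

**Assumption 1 (Lipschitz Smoothness).** For every $i$, the gradient $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

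The four problem classes are as follows. Their goals and the values of $T$ are in the table above, and we assume $T\ge1$.

- **(P1)** Assumption 1 holds, and $F(0)-\inf F\le\Delta$.
- **(P2)** Assumption 1 holds, each $f_i$ is convex, and $F$ has a minimizer of norm at most $R$.
- **(P3)** Assumption 1 holds, each $f_i$ is convex, $F$ is $\mu$-strongly convex, and $F(0)-\min F\le\Delta$. Here we assume $16s\mu\le L$ and $\epsilon\le\big(\frac{s\mu}{16L}\big)^2\Delta$.
- **(P4)** Each $f_i$ is convex and $M$-Lipschitz, and $F$ has a minimizer of norm at most $R$.

**Definition 1 (Sequential Coreset Scheme).** An $(r,s,B)$-*scheme* has a memory of $B$ bits and free access to random coins. It runs for $r$ rounds, and each round has three parts.

1. *Pass.* For $i=1,\dots,n$ in order, the memory is replaced by an arbitrary function of the memory and of the entire loss $f_i$.
2. *Selection.* A coreset $S\subseteq[n]$ with $|S|\le s$ is chosen as an arbitrary function of the whole dataset.
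3. *Host.* The memory is replaced by an arbitrary function of the memory, of $S$, and of the entire losses $(f_i)_{i\in S}$.

The output $\hat\beta$ is a function of the final memory. All these functions may also depend on the coins and on the current time.

Weights, anchors, gradients, Hessians and sketches can all be kept in the memory. For example, the method of [10] with size budget $s$ and finite precision uses at most two rounds per anchor. Some bound on the memory is needed, since otherwise a single pass could store the dataset.

We use two tools. First, for $m\ge2$ and $\zeta\in(0,1)$, there are $m$ unit vectors in dimension $O(\zeta^{-2}\log m)$ whose pairwise inner products lie in $[-\zeta,\zeta]$. Random sign vectors have this property by Hoeffding's inequality. We call such vectors *$\zeta$-orthogonal*.

The second tool is a version of the pointer jumping bound of [21] with small success probability. We prove it in Appendix A by their method.

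**Lemma 1.** *Let $q\ge2B$ and $1\le t_1<\dots<t_k<K$. For $t\in[K]$, let $z_t:[q]^{t-1}\to[q]$ be independent uniformly random tables, and put $p_t=z_t(p_1,\dots,p_{t-1})$. Speakers $1,\dots,k$ write $B$ bits each on a board, in this order. Speaker $l$ sees the board, public coins, and all tables except $z_{t_l}$. A referee who sees only the board and the coins outputs $p_K$ with probability at most*

$$\pi:=4^k(2B/q)^{1/(4k)}.$$

**Forced runs.** Each of our hard datasets is made from $N=2s$ *base losses* $h_1,\dots,h_N$, whose average is denoted $\bar h$. Given $n\ge N$, we rescale the base losses, list each of them $\lfloor n/N\rfloor$ times in a row, and append zero losses. This padding multiplies the objective by a fixed factor in $[1/2,1]$.

Fix a scheme and one of the at most $(n+1)^{sr}$ possible sequences of coresets. The corresponding *forced run* uses this sequence whatever the data are. Split each pass into the part that reads $h_1,\dots,h_s$ and the part that reads the rest. A forced run then consists of

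$$k=3r$$

steps, and step $l$ reads only the base losses in a fixed set $S_l\subseteq[N]$ of size $s$. We call $(S_1,\dots,S_k)$ its *schedule*. The real run always coincides with one of the forced runs, so we may take a union bound over them.

## 3 Hard Dataset Construction

We first construct the non-convex dataset and analyze it in Section 3.1. Section 3.2 treats the three convex classes.

**The tree.** Let $K=k+1$ and $\alpha=1/\sqrt N$. Let $q>N$ be a prime, to be chosen later, and let $\mathcal P$ be the set of polynomials of degree at most $s$ over $\mathbb F_q$. A *node* of depth $t\le K$ is a sequence $u=(Q_1,\dots,Q_t)\in\mathcal P^t$, and we write $|u|=t$.

Every node $u$ of depth less than $K$ receives an independent uniformly random polynomial $P_u\in\mathcal P$. The *true* nodes are the empty sequence $u_0^*$ and the nodes $u_t^*=(u_{t-1}^*,P_{u_{t-1}^*})$ for $t\in[K]$. All other nodes are *false*.

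Item $i\in[N]$ is given only the values $P_u(i)$. It *accepts* the node $(Q_1,\dots,Q_t)$ if

$$Q_l(i)=P_{(Q_1,\dots,Q_{l-1})}(i)\quad\text{for all } l\le t.$$

Every item accepts every true node. A false node is accepted by at most $s=N/2$ items. Indeed, at its first wrong step the two polynomials are distinct, so they agree on at most $s$ points.

**The vectors.** Fix $0.01$-orthogonal unit vectors $e_{u,a}\in\mathbb R^D$, indexed by the nodes $u$ of depth less than $K$ and by $a\in\mathbb F_q$. We can take $D=O(sK\log q)$. The node $(u,Q)$ is represented by the unit vector

$$c_{(u,Q)}=\alpha\,\big(e_{u,Q(1)},\dots,e_{u,Q(N)}\big)\in\mathbb R^{ND}.$$

The vectors of two distinct nodes have inner product at most $0.51$, so the angle between them exceeds $59^\circ$. These vectors do not depend on the random polynomials.

Let $g_{i,u}\in\mathbb R^{ND}$ contain $e_{u,P_u(i)}$ in the $i$-th of its $N$ slots and zeros elsewhere. For each $u$, the vectors $g_{1,u},\dots,g_{N,u}$ are orthonormal, and

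$$\frac1N\sum_{i=1}^N g_{i,u}=\alpha\,c_{(u,P_u)}.\tag{1}$$

**The gates.** Fix a non-decreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0.09]$ and $1$ on $[0.095,\infty)$. For a node $u$ of positive depth and $v\in\mathbb R^{ND}$, put

$$\varphi_u(v)=\langle c_u,v\rangle-0.9\|v\|,\qquad \chi_u(v)=\psi(\varphi_u(v)).$$

The gate of the empty node is the constant $1$. If $\varphi_u(v)\ge0.09$, then $\|v\|\ge0.9$ and the angle between $v$ and $c_u$ is below $26^\circ$. Hence the gates of distinct nodes of positive depth have disjoint supports.

We also need a bounded replacement for the identity map. Fix a $C^\infty$ function $\varrho$ with $0\le\varrho'\le1$ that equals $a$ for $a\le4$ and is constant for $a\ge5$. Put $\rho(v)=\varrho(\|v\|)\,v/\|v\|$. Then $\|\rho(v)\|\le5$, the map $\rho$ is $1$-Lipschitz, and $\rho(v)=v$ when $\|v\|\le4$.

**The losses.** For $x=(x_1,\dots,x_K)$ with $x_t\in\mathbb R^{ND}$, define

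$$h_i(x)=\frac\alpha2\|x\|^2+\sum_{t=1}^K\ \sum_{|u|=t-1}\chi_u(x_{t-1})\,\ell_{i,u}(x_t),$$

where

$$\ell_{i,u}(v)=\begin{cases}-5\alpha-\langle g_{i,u},\rho(v)\rangle&\text{if $i$ accepts $u$,}\\ 15\alpha&\text{otherwise.}\end{cases}$$

The loss $h_i$ depends on the random polynomials only through the values $P_u(i)$. Also $h_i\ge-10K$, so adding a constant makes all losses non-negative.

### 3.1 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2s$ and*

$$1\le r\le \frac{c\,L\Delta}{\epsilon^2\sqrt s}.$$

*For every $B$ there is a dimension $d=O\big(s^2r^2(\log B+sr^2\log n)\big)$ in which every $(r,s,B)$-scheme has, on some dataset of class (P1), probability at most $1/100$ of returning a point with $\|\nabla F(\hat\beta)\|\le\epsilon$.*

**Remark 1.** The dimension depends only logarithmically on $B$. For fixed $n$, $r$ and $s$, the theorem therefore allows $B=2^{\Omega(d)}$. It also allows each coreset to contain half of the dataset.

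Let $\bar\ell_u=\frac1N\sum_i\ell_{i,u}$. By orthonormality, $\|\frac1N\sum_{i\in I}g_{i,u}\|\le\alpha$ for every $I\subseteq[N]$. So the inner products contribute at most $5\alpha$ in absolute value to $\bar\ell_u$. This gives

$$-10\alpha\le\bar\ell_u\le0\ \text{ for true }u,\qquad \bar\ell_u\ge\tfrac{15}{2}\alpha-\tfrac52\alpha-5\alpha=0\ \text{ for false }u.\tag{2}$$

**Lemma 2.** *We have $\bar h(0)-\inf\bar h\le10\alpha K$. For every $p\ge1$, the $p$-th derivative of each $h_i$ is $C_p$-Lipschitz, where $C_p$ depends only on $p$.*

*Proof.* We have $\bar h(0)=-5\alpha$, and (2) gives $\bar h\ge-10\alpha K$.

On the support of a gate we have $\|v\|\ge0.9$. There the derivatives of $\|v\|$ of each positive order are bounded independently of the dimension. Hence $\chi_u$, $\rho$ and $\ell_{i,u}$ are bounded, and so are their derivatives of each order. Near any point, at most one gate of each depth is nonzero. The term of index $t$ involves only $x_{t-1}$ and $x_t$. So the terms with even $t$ act on disjoint blocks of variables, and so do those with odd $t$. The resulting bounds do not grow with $K$. $\square$

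The next lemma shows that there are no spurious stationary points.

**Lemma 3.** *If $\|\nabla\bar h(x)\|<\alpha/400$, then $\chi_{u_K^*}(x_K)=1$.*

*Proof.* Suppose that $\chi_{u_K^*}(x_K)<1$, and let $t\ge1$ be the first index with $\chi_{u_t^*}(x_t)<1$. Write $v=x_t$ and $c^*=c_{u_t^*}$. At depth $t-1$ the true gate equals $1$ and the other gates vanish. By (1), the part of $\bar h$ that depends on $v$ is $\alpha A(v)+G(v)$, where

$$A(v)=\tfrac12\|v\|^2-\langle c^*,\rho(v)\rangle,\qquad G(v)=\sum_{|u|=t}\chi_u(v)\,\bar\ell_u(x_{t+1}).$$

Here $G=0$ if $t=K$. It suffices to find a unit direction in which $G$ has derivative at least $0$ and $A$ has derivative at least $1/400$.

*Case 1: $\varphi_u(v)>0.09$ for some false node $u$ of depth $t$.* Use the direction $v/\|v\|$. The function $\varphi_u$ is positively homogeneous, so it increases in this direction. All other gates vanish near $v$, and $\bar\ell_u\ge0$. Thus the derivative of $G$ is non-negative.

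The angle between $v$ and $c^*$ exceeds $59^\circ-26^\circ=33^\circ$, so $\langle c^*,v\rangle/\|v\|<0.84$. The derivative of $A$ is therefore

$$\|v\|-\varrho'(\|v\|)\frac{\langle c^*,v\rangle}{\|v\|}\ge0.9-0.84.$$

*Case 2: there is no such node.* Then every false gate has zero gradient at $v$. Let $\varphi=\varphi_{u_t^*}$. We have $\varphi(v)<0.095$ and $\varphi(c^*)=0.1$. Since $\varphi$ is $2$-Lipschitz, $\|v-c^*\|\ge1/400$.

Use the direction $(v-c^*)/\|v-c^*\|$. The function $\varphi$ is concave and $\varphi(v)<\varphi(c^*)$, so the true gate does not increase in this direction. Since $\bar\ell_{u_t^*}\le0$, the derivative of $G$ is non-negative.

If $\|v\|\le4$, then $\nabla A(v)=v-c^*$, and the derivative of $A$ is $\|v-c^*\|\ge1/400$. If $\|v\|>4$, then $\nabla A(v)$ is within distance $2$ of $v-c^*$, and the derivative is at least $\|v-c^*\|-2\ge1$. $\square$

**Lemma 4.** *The output $x$ of any forced run satisfies $\chi_{u_K^*}(x_K)=1$ with probability at most $\pi$.*

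*Proof.* Let $(S_1,\dots,S_k)$ be the schedule, and put $S_K=[s]$. Consider a node $u$ of depth $t-1$. The values of $P_u$ on $S_t\cup\{0\}$ are independent and uniform, and they determine $P_u$. Make the values on $S_t$ public.

Call a node $(Q_1,\dots,Q_t)$ *live* if each $Q_l$ agrees on $S_l$ with the public values at the node $(Q_1,\dots,Q_{l-1})$. The live nodes of depth $t$ correspond bijectively to $\mathbb F_q^t$, through $(Q_1(0),\dots,Q_t(0))$. Make the polynomials at all other nodes public as well.

What remains hidden are the values $z_t(u)=P_u(0)$ at the live nodes of depth $t-1$, for $t\in[K]$. These are independent uniform tables as in Lemma 1. The true nodes are live, and $u_t^*$ corresponds to $(p_1,\dots,p_t)$.

Step $l$ reads only the losses $h_i$ with $i\in S_l$. At depth $l-1$ these losses use only public values, so they do not depend on $z_l$. Speaker $l$ can therefore perform step $l$ and write the new memory on the board. The referee computes $x$. Since the gates have disjoint supports, at most one node $u$ of depth $K$ has $\chi_u(x_K)=1$. The referee outputs the constant term of its last polynomial. Now apply Lemma 1 with $t_l=l$. $\square$

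*Proof of Theorem 1.* Use the rescaled base losses

$$\beta\mapsto\frac{L\lambda^2}{C_1}\,h_i(\beta/\lambda),\qquad \lambda=\frac{1000\,C_1\epsilon}{L\alpha}.$$

By Lemma 2 they satisfy Assumption 1, and the initial gap is $O\big(K\epsilon^2/(L\alpha)\big)$. Since $K\le4r$, this is at most $\Delta$ when $c$ is small enough.

After padding, $\|\nabla F(\hat\beta)\|\le\epsilon$ implies $\|\nabla\bar h(\hat\beta/\lambda)\|\le\alpha/500$. By Lemmas 3 and 4, the scheme succeeds on the random dataset with probability at most $(n+1)^{sr}\pi$. This is at most $1/100$ for a suitable prime $q$ with $\log q=O(\log B+sr^2\log n)$. By averaging, the same bound holds for some fixed dataset. The dimension is $KND=O(s^2r^2\log q)$. $\square$

### 3.2 Convex Losses

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Consider any of the classes (P2), (P3) and (P4), and let $n\ge2s$ and $1\le r\le cT/\sqrt s$. For every $B$ there is a dimension $d$ in which every $(r,s,B)$-scheme has, on some dataset of the class, probability at most $1/100$ of returning a point with $F(\hat\beta)-\min F\le\epsilon$.*

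*We can take $d=\mathrm{poly}(s,r)\log(nB)$ for (P2) and (P4), and $d=\mathrm{poly}(s,r,\Delta/\epsilon)\log(nB)$ for (P3).*

The gates above are not convex, so we use a different construction. Each level of a tree is now given to a single item, its *owner*. We use many trees with different owners, so that no schedule is good for most of them.

Let $K=12k$ and $J=8N^3k$. Tree $j\in[J]$ has owners $o_{j,1},\dots,o_{j,K}\in[N]$. We say that it *blocks* the schedule $(S_1,\dots,S_k)$ if there are $t_1<\dots<t_k<K$ with $o_{j,t_l}\notin S_l$ for all $l$. Put $E_i=\{(j,t):o_{j,t}=i\}$.

**Lemma 5.** *The owners can be chosen so that consecutive levels of a tree have different owners, every schedule is blocked by at least $J/2$ trees, and $|E_i|\le2JK/N$ for all $i$.*

*Proof.* For each tree independently, generate an infinite sequence of owners. The first is uniform, and each later one is uniform among the items other than its predecessor.

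Fix a schedule and choose $t_1,t_2,\dots$ greedily, starting from $t_0=0$. An owner in $S_l$ is followed by another owner in $S_l$ with probability $(s-1)/(N-1)\le1/2$. Hence $\mathbb E[t_l-t_{l-1}]\le3$. By Markov's inequality, $t_k<K$ with probability at least $3/4$.

By Hoeffding's inequality, fewer than $J/2$ trees block the schedule with probability at most $e^{-J/8}$. Each tree contributes to $|E_i|$ an amount in $[0,K]$ with mean $K/N$. So $|E_i|>2JK/N$ has probability at most $e^{-2J/N^2}$. There are at most $2^{Nk}$ schedules, and $2^{Nk}e^{-J/8}+Ne^{-2J/N^2}<1$. $\square$

**The constraint sets.** Fix such owners. Let $\vartheta\in(0,1/2]$ be a threshold, specified below, and put $\tau=\vartheta^2/(4JK)$. Fix $(\tau/2)$-orthogonal unit vectors $e_u\in\mathbb R^D$, indexed by the nonempty strings $u$ over $[q]$ of length at most $K$. We can take $D=O(\tau^{-2}K\log q)$. Each tree $j$ has its own independent tables $z_{j,1},\dots,z_{j,K}$, as in Lemma 1.

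The variable is $x=(x_{j,t})_{j\in[J],\,t\in[K]}$ with $x_{j,t}\in\mathbb R^D$. Let $\mathcal K_i$ be the convex set of all $x$ with $\|x\|\le\sqrt{JK}$ and

$$\langle e_u,x_{j,t-1}\rangle-\langle e_{(u,z_{j,t}(u))},x_{j,t}\rangle\le\tau\qquad\text{for all }(j,t)\in E_i,\ u\in[q]^{t-1}.\tag{3}$$

For $t=1$ the first inner product is replaced by the constant $1$. The set $\mathcal K_i$ depends only on the tables that item $i$ owns.

Let $e^*_{j,t}$ be the vector of the depth-$t$ node on the path of tree $j$. Put

$$\xi_{j,0}=1,\qquad\xi_{j,t}=\langle e^*_{j,t},x_{j,t}\rangle,\qquad\delta_{j,t}=(\xi_{j,t-1}-\xi_{j,t}-\tau)_+.$$

Call $x$ *clean* if $x_{j,t}=\xi_{j,t}e^*_{j,t}$ and $\xi_{j,t}\in[0,1]$ for all $j,t$. A clean point lies in the ball of radius $\sqrt{JK}$. It also satisfies every constraint (3) in which $u$ is off the path, because both inner products are then at most $\tau/2$ in absolute value.

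Since consecutive owners differ, the on-path constraints of item $i$ have orthogonal normals. Hence

$$\mathrm{dist}(x,\mathcal K_i)^2\ \ge\sum_{(j,t)\in E_i}w_t\,\delta_{j,t}^2,\qquad\text{where } w_1=1\text{ and }w_t=\tfrac12\text{ for }t\ge2.\tag{4}$$

Projecting a clean point onto these on-path constraints gives another clean point, which therefore lies in $\mathcal K_i$. So (4) is an equality for clean points.

**The losses.** The base losses $h_i$, the threshold $\vartheta$ and an accuracy level $\Gamma$ are given below. For (P3) we put $\mu_0=4\mu/L$ and $\omega=\sqrt{2N\mu_0}=4\sqrt{s\mu/L}\le1$.

| Class | $h_i(x)$ | $\vartheta$ | $\Gamma$ |
|---|---|---|---|
| (P2) | $\frac12\mathrm{dist}(x,\mathcal K_i)^2$ | $1/2$ | $J/(256NK)$ |
| (P3) | $\frac12\mathrm{dist}(x,\mathcal K_i)^2+\frac{\mu_0}2\lVert x\rVert^2$ | $e^{-2\omega K}/8$ | $J\mu_0\vartheta^2/4$ |
| (P4) | $\mathrm{dist}(x,\mathcal K_i)$ | $1/2$ | $\frac1{16}\sqrt{J/(NK)}$ |

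These losses are convex. They are $1$-smooth, $2$-smooth and $1$-Lipschitz, respectively.

**Lemma 6.** *If $\bar h(x)-\min\bar h<\Gamma$, then fewer than $J/2$ trees have $\xi_{j,K}\le\vartheta$, and $\|x\|\le2\sqrt{JK}$.*

*Proof.* Suppose that at least $J/2$ trees have $\xi_{j,K}\le\vartheta$. We show that the gap is at least $\Gamma$.

*Classes (P2) and (P4).* The clean point with all $\xi_{j,t}=1$ lies in every $\mathcal K_i$, so $\min\bar h=0$. A tree with $\xi_{j,K}\le1/2$ has $\sum_t\delta_{j,t}\ge1/2-K\tau\ge1/4$. Thus $\sum_{j,t}\delta_{j,t}\ge J/8$. By (4) and the Cauchy–Schwarz inequality, in the two cases we get

$$\bar h(x)\ge\frac1{4N}\cdot\frac{(J/8)^2}{JK}=\Gamma\qquad\text{and}\qquad\bar h(x)\ge\frac1N\cdot\frac{J/8}{\sqrt{2\max_i|E_i|}}\ge\Gamma.$$

*Class (P3).* For a single tree, define

$$\Phi(\xi_1,\dots,\xi_K)=\frac1{2N}\sum_{t=1}^Kw_t\delta_t^2+\frac{\mu_0}2\sum_{t=1}^K\xi_t^2.$$

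By (4), $\bar h(x)\ge\sum_j\Phi(\xi_j)$, with equality for clean points. Clipping the coordinates to $[0,1]$ does not increase $\Phi$, so its minimizer $\xi^*$ lies in $[0,1]^K$. Hence $\min\bar h=J\Phi(\xi^*)$.

Let $\Sigma_t=\sum_{t'\ge t}\xi^*_{t'}$. Summing the optimality conditions of the coordinates $t,\dots,K$ gives $w_t\delta_t=N\mu_0\Sigma_t$ at $\xi^*$. Therefore

$$\xi^*_{t-1}\le\xi^*_t+\tau+\omega^2\Sigma_t.$$

The numbers $a_t=\xi_t^*+\omega\Sigma_t$ then satisfy

$$a_{t-1}=(1+\omega)\xi^*_{t-1}+\omega\Sigma_t\le(1+2\omega)a_t+2\tau.$$

So $1\le a_0\le e^{2\omega K}(2\xi_K^*+2K\tau)$, which gives $\xi_K^*\ge4\vartheta-K\tau\ge2\vartheta$. By strong convexity of $\Phi$, each tree with $\xi_{j,K}\le\vartheta$ adds at least $\mu_0\vartheta^2/2$ to the gap. The total is at least $\Gamma$.

*The norm.* For (P2) and (P4) we have $\bar h(x)<\Gamma$. For (P3) we have $\bar h(x)<\bar h(0)+\Gamma\le J/(2N)+\Gamma\le J/2$. In each case some $i$ has $\mathrm{dist}(x,\mathcal K_i)\le\sqrt J$, and so $\|x\|\le2\sqrt{JK}$. $\square$

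*Proof of Theorem 2.* Fix a forced run with output $x$, and a tree $j$ that blocks its schedule. Consider the event that $\|x\|\le2\sqrt{JK}$ and $\xi_{j,K}>\vartheta$.

Under this norm bound, list all strings $u\in[q]^K$ with $\langle e_u,x_{j,K}\rangle>\vartheta$. If there are $m$ of them, summing their vectors gives

$$m^2\vartheta^2\le4JK\,(m+m^2\tau/2).$$

Hence $m\le2/\tau$. Make the tables of the other trees public. Step $l$ does not read the table $z_{j,t_l}$, so the run is a protocol as in Lemma 1. Let the referee output the last symbol of a random string in the list. On our event the list contains the true path, so the event has probability at most $2\pi/\tau$.

By Lemmas 5 and 6, an output with gap less than $\Gamma$ produces this event for some blocking tree. The scheme therefore reaches such a gap with probability at most $(n+1)^{sr}\cdot2J\pi/\tau$. This is at most $1/100$ for some $q$ with

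$$\log q=O\big(\log B+sr^2\log n+r\log(1/\tau)\big).$$

The dimension is $JKD$, and averaging gives a fixed dataset.

It remains to rescale. In each case we check that, after padding, the gap $\Gamma$ becomes larger than $\epsilon$. Recall that $K=36r$.

- For (P2), use $L\lambda^2h_i(\beta/\lambda)$ with $\lambda=R/\sqrt{JK}$. The gap $\Gamma$ becomes at least $LR^2/(512NK^2)$.
- For (P4), use $M\lambda\,h_i(\beta/\lambda)$ with the same $\lambda$. The gap $\Gamma$ becomes at least $MR/(32\sqrt N K)$.
- For (P3), use $\frac L2\lambda^2h_i(\beta/\lambda)$. The padded objective is $\mu$-strongly convex. Choose $\lambda$ so that the bound $\bar h(0)\le J/(2N)$ becomes $F(0)\le\Delta$. The gap $\Gamma$ becomes $\frac{s\mu}{16L}e^{-4\omega K}\Delta\ge e^{-4\omega K}\sqrt{\epsilon\Delta}$.

Each of these exceeds $\epsilon$ when $r\le cT/\sqrt s$ and $c$ is small enough. For (P3) we then also have $\vartheta^{-2}=O(\Delta/\epsilon)$, which gives the stated dimension. $\square$

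## 4 An Optimal Sequential Coreset Framework and Applications

A simple framework attains the lower bounds. Each pass computes the exact gradient at the anchor. The coreset is used only to estimate how the gradient changes away from the anchor.

The non-convex host is SPIDER [7] with the step size of [22]. The convex host belongs to the Katyusha family [1]; we use the form in [25] with the doubling schedule of [11]. We only set the epoch length by $s$ instead of $n$.

> **Algorithm 1: Anchored Sequential Coreset**
>
> **Input:** the losses and the coreset size $s$. Set $\beta_{\mathtt{anc}}=z=0$. In each round:
>
> 1. Compute $\nabla F(\beta_{\mathtt{anc}})$ in one pass.
> 2. Draw $s$ indices $i_1,\dots,i_s$ independently and uniformly. They form the coreset.
> 3. Run one of the following hosts.
>
> **Non-convex host.** Let $b=\lfloor\sqrt s\rfloor$, and split the first $b^2$ draws into groups $I_0,\dots,I_{b-1}$ of size $b$. Set $\beta_0=\beta_{\mathtt{anc}}$ and $g_0=\nabla F(\beta_{\mathtt{anc}})$. For $l=0,\dots,b-1$, set
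> $$\beta_{l+1}=\beta_l-\frac{g_l}{2L},\qquad g_{l+1}=g_l+\frac1b\sum_{i\in I_l}\big(\nabla f_i(\beta_{l+1})-\nabla f_i(\beta_l)\big).$$
> The new anchor is $\beta_b$.
>
> **Convex host,** with parameters $m\le s$ and $\theta\le1/2$. For $l=1,\dots,m$, set
> $$y=\theta z+(1-\theta)\beta_{\mathtt{anc}},\qquad g=\nabla F(\beta_{\mathtt{anc}})+\nabla f_{i_l}(y)-\nabla f_{i_l}(\beta_{\mathtt{anc}}),$$
> $$\beta_l=y-\frac g{3L},\qquad z\leftarrow z-\frac g{3L\theta}.$$
> The new anchor is the average of $\beta_1,\dots,\beta_m$.

**Theorem 3.** *With the parameters and output rules of Appendix B, Algorithm 1 solves each of (P1)–(P4) with probability at least $2/3$, within the number of rounds listed in Section 1.1. This holds for all $n$ and $d$. Between steps it stores $O(1)$ vectors in $\mathbb R^d$.*

**Remark 2.** To fit Definition 1, the stored vectors must be rounded. Fix the coins and measure gradients in units of $L$. Each update is then a Lipschitz map of these vectors, with constant $O(1)$ for the non-convex host and $O(1/\theta)$ for the convex host. There are $O(rs)$ updates. So it suffices to keep a number of bits per coordinate that is polynomial in $r$, $s$ and the logarithms of the other parameters, including $\max_i\|\nabla f_i(0)\|$. Our lower bounds allow this much memory.

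The lower bounds also apply to several models that are not usually described in terms of coresets.

**Distributed and federated learning.** Suppose two machines hold $f_1$ and $f_2$ and exchange $r$ messages of $B$ bits each. They may have unlimited local memory and computation. Such a protocol is an $(r,1,rB)$-scheme: the memory holds the transcript, and each coreset is the loss of the current sender. By Theorems 1 and 2, the classes (P1)–(P4) require

$$\Omega\!\Big(\frac{L\Delta}{\epsilon^2}\Big),\qquad\Omega\!\Big(\sqrt{\frac{LR^2}{\epsilon}}\Big),\qquad\Omega\!\Big(\sqrt{\frac L\mu}\,\ln\frac\Delta\epsilon\Big),\qquad\Omega\!\Big(\frac{MR}{\epsilon}\Big)$$

messages, respectively. These are the rates in [2, 15], now without any structural assumption on the algorithm. In particular, local training and the exchange of Hessians or sketches cannot improve them in high dimension.

**Finite sums with complete access.** Suppose an algorithm with $B$ bits of memory loads one entire loss at a time, in any adaptive order. Take $n=2s$ and group the loads into blocks of $s$. The indices in a block are a function of the data and the coins, so they are a valid selection in Definition 1. Hence $\Omega(\sqrt n\,T)$ loads are needed whenever $T$ is at least a large constant times $\sqrt n$. For algorithms with bounded memory, this extends the $\sqrt n\,T$ bounds of [16, 23] to every possible oracle on a single loss.

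**Second-order and higher-order methods.** Coresets for second-order methods were proposed as future work in [10]. Suppose that each loss has an $L_p$-Lipschitz $p$-th derivative, in place of Assumption 1. In the proof of Theorem 1, use the losses $L_p\lambda^{p+1}h_i(\beta/\lambda)/C_p$ with $\lambda^p=1000\,C_p\epsilon/(L_p\alpha)$. The initial gap is then $O(K\epsilon\lambda)$, and the rest of the proof is unchanged. So finding an $\epsilon$-stationary point takes

$$\Omega_p\big(\Delta\,L_p^{1/p}\,\epsilon^{-(p+1)/p}\,s^{-1/(2p)}\big)$$

rounds.

## 5 Conclusions and Future Work

For general ERM in high dimension, coresets of size $s$ divide the number of passes by $\sqrt s$, and no selection rule or host algorithm does better in the worst case. The bounds match up to constants for (P1) and (P3). An additive gap of $O(\log s)$ remains for (P2) and (P4).

Our hard losses have exponentially long descriptions, as they must when the memory is exponentially large. The trade-off for short descriptions, such as generalized linear models with nearly linear memory, is not settled here. Another question is the exact trade-off when a scheme keeps all of its earlier coresets. Our bounds then apply with $s$ equal to the total number of items kept, and we do not know whether they are tight.

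## Appendix A. Proof for Lemma 1

Fix all tables other than $z_{t_1},\dots,z_{t_k},z_K$, and all entries that the path can no longer reach. This reduces the claim to the case $t_l=l$ and $K=k+1$. Put

$$\eta=\frac1{2k},\qquad \nu=(2B/q)^{\eta},\qquad b_l=B(1-\eta)^{l-k},\qquad\gamma_l=4^l\nu^{(1-\eta)^l}.$$

Since $(1-\eta)^k\ge1/2$, we have $b_l\le2B$ for $0\le l\le k$.

The *$(l,m)$-game* is played on $m$ independent trees, each with $l+1$ tables. There are $l$ speakers. The $j$-th of them sees everything except the $j$-th table of each tree, and writes $\lfloor b_lm\rfloor$ bits. The referee must output the last symbols of all $m$ paths.

We show by induction on $l$ that, for every $m$, the success probability is at most $\gamma_l^m$. The lemma is the case $l=k$ and $m=1$, since $\gamma_k\le4^k\nu^{1/2}=\pi$.

For $l=0$ the referee can only guess, and $q^{-m}\le\nu^m$. Now let $l\ge1$. We may assume $\gamma_{l-1}<1$, since otherwise $\gamma_l\ge1$. Fix the coins, and let $\sigma$ be the success probability of the resulting deterministic protocol.

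The first tables of the $m$ trees form a vector in $[q]^m$. The rest of the input consists of $mq$ independent subtrees. Keep these subtrees, draw $w=2B$ independent copies of the vector, and run the protocol once for each copy. By Jensen's inequality, all $w$ runs succeed with probability at least $\sigma^w$. The first message is the same in all runs, because the first speaker does not see the vector.

The runs point to $mw$ subtrees, counted with repetition. Given the earlier pointers, each pointer repeats one of them with probability at most $w/q$. Hence more than $\eta mw$ repetitions occur with probability at most

$$2^{mw}(w/q)^{\eta mw}=(2\nu)^{mw}.$$

Now fix pointers with at most $\eta mw$ repetitions. They reach $m'\ge(1-\eta)mw$ distinct subtrees. Fix the other subtrees, and fix a possible value of the first message. Speakers $2,\dots,l$ can carry out all $w$ runs as if this value had been written. Each of them writes at most $wb_lm\le b_{l-1}m'$ bits. This is a protocol for the $(l-1,m')$-game on the distinct subtrees. It succeeds whenever the first message has the fixed value and all $w$ runs succeed. By induction, that event has probability at most $\gamma_{l-1}^{m'}$.

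The first message has at most $2^{b_lm}\le2^{mw}$ values. Therefore

$$\sigma^w\le\big(2\gamma_{l-1}^{1-\eta}\big)^{mw}+(2\nu)^{mw}\le\big(4\gamma_{l-1}^{1-\eta}\big)^{mw}\le\gamma_l^{mw},$$

where we used $\nu\le\gamma_{l-1}\le\gamma_{l-1}^{1-\eta}$. $\square$

## Appendix B. Proof for Theorem 3

In each case we bound an expectation. Markov's inequality then gives success probability $2/3$, at the cost of a constant factor in the number of rounds.

**Class (P1).** Within a round, the errors $g_l-\nabla F(\beta_l)$ form a martingale that starts at $0$. By Assumption 1,

$$\mathbb E\|g_l-\nabla F(\beta_l)\|^2\le\frac{L^2}b\sum_{j<l}\mathbb E\|\beta_{j+1}-\beta_j\|^2.$$

Smoothness of $F$ gives

$$F(\beta_{l+1})\le F(\beta_l)-\frac{\|\nabla F(\beta_l)\|^2}{4L}+\frac{\|g_l-\nabla F(\beta_l)\|^2}{4L}-\frac L2\|\beta_{l+1}-\beta_l\|^2.$$

Take expectations and sum over $l<b$. The last terms absorb the error terms. Now sum over the rounds, and output one of the $rb$ points $\beta_l$ with $l<b$, chosen uniformly in advance. Then $\mathbb E\|\nabla F(\hat\beta)\|^2\le4L\Delta/(rb)$, as required.

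**One round of the convex host.** Fix any point $\beta^*$, and condition on the past before an inner step. Put

$$V=F(\beta_{\mathtt{anc}})-F(y)-\langle\nabla F(y),\beta_{\mathtt{anc}}-y\rangle\ge0.$$

A convex $L$-smooth function satisfies $\|\nabla f(a)-\nabla f(y)\|^2\le2L\big(f(a)-f(y)-\langle\nabla f(y),a-y\rangle\big)$ [13]. Hence $\mathbb E\|g\|^2\le\|\nabla F(y)\|^2+2LV$. Writing $z^+$ for the new value of $z$, we have

$$\mathbb EF(\beta_l)\le F(y)-\frac{\|\nabla F(y)\|^2}{3L}+\frac{\mathbb E\|g\|^2}{18L},$$

$$\frac{3L\theta^2}2\Big(\mathbb E\|z^+-\beta^*\|^2-\|z-\beta^*\|^2\Big)=\theta\langle\nabla F(y),\beta^*-z\rangle+\frac{\mathbb E\|g\|^2}{6L}.$$

The sum of the right-hand sides is at most $F(y)+\theta\langle\nabla F(y),\beta^*-z\rangle+\frac49V$. Now use $\frac49\le1-\theta$, the identity $(1-\theta)(\beta_{\mathtt{anc}}-y)=\theta(y-z)$, and convexity. They show that this sum is at most $(1-\theta)F(\beta_{\mathtt{anc}})+\theta F(\beta^*)$.

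Let $G_j=\mathbb EF(\beta_{\mathtt{anc}})-F(\beta^*)$ and $Z_j=\mathbb E\|z-\beta^*\|^2$ after round $j$, whose parameters are $m_j$ and $\theta_j$. Summing over the inner steps gives

$$\frac{m_j}{\theta_j^2}G_j+\frac{3L}2Z_j\le\frac{m_j(1-\theta_j)}{\theta_j^2}G_{j-1}+\frac{3L}2Z_{j-1}.\tag{5}$$

**Class (P2).** Start with $m_0=1$ and $\theta_0=1/2$. While $2m_{j-1}\le s$, take $m_j=2m_{j-1}$ and $\theta_j=1/2$. Afterwards keep $m_j$ fixed and define $\theta_j$ by $(1-\theta_j)/\theta_j^2=1/\theta_{j-1}^2$. In this second phase $m_j>s/2$, and $1/\theta_j$ grows by at least $1/2$ per round. In both phases (5) telescopes exactly, so

$$G_r\le\frac{\theta_r^2}{m_r}\Big(4G_0+\frac{3L}2\|\beta^*\|^2\Big).\tag{6}$$

Take $\beta^*$ to be a minimizer of norm at most $R$, so that $G_0\le LR^2/2$. The last anchor has expected gap at most $\epsilon/3$ after $O\big(\log(2s)+\sqrt{LR^2/(s\epsilon)}\big)$ rounds.

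**Class (P3).** Take $m_j=s$ and $\theta_j=\theta=\frac12\sqrt{s\mu/L}$, and let $\beta^*$ be the minimizer. Summing (5) and using $Z_0\le2G_0/\mu$ gives $\theta\sum_{j\ge1}G_j\le2G_0$. So the average of the next $\lceil4/\theta\rceil$ anchors halves the expected gap. Restart with both $z$ and $\beta_{\mathtt{anc}}$ equal to this average. After $O(\ln(\Delta/\epsilon))$ restarts, the expected gap is at most $\epsilon/3$.

**Class (P4).** Put $L=3M^2/\epsilon$, and replace each loss by its Moreau envelope

$$\beta\mapsto\min_{\beta'}\Big\{f_i(\beta')+\tfrac L2\|\beta-\beta'\|^2\Big\}.$$

The envelope is determined by $f_i$ alone. It is convex, $L$-smooth and $M$-Lipschitz, and it lies between $f_i-\epsilon/6$ and $f_i$. Apply (6) to the envelopes, with $\beta^*$ a minimizer of the original objective of norm at most $R$. Then $G_0\le MR\le LR^2$. After $O\big(\log(2s)+MR/(\epsilon\sqrt s)\big)$ rounds, the last anchor has expected gap at most $\epsilon/3$ for the original objective. $\square$
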